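# A Dimension-Free Smoothing Algorithm for High-Accuracy Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering of $n$ points in $\mathbb R^p$ has $np$ variables and up to $n^2/2$ nonsmooth fusion terms. Smoothing methods need little memory, but their iteration bounds are polynomial in $1/\epsilon$. Interior point methods reach high accuracy, but their bounds grow with the number of terms or of variables. We show that, up to logarithms, only the number of points matters. For every dimension and every choice of weights, with or without feature selection, our algorithm solves Euclidean convex clustering to accuracy $\epsilon$ in $\tilde O(\sqrt n)$ passes over the weights, with $\tilde O(np)$ memory and $\tilde O(n^{5/2}p)$ operations. All three bounds are polylogarithmic in $1/\epsilon$. Without feature selection, a second implementation takes $\tilde O(n^{2.88}+n^{1.38}p)$ operations, which is subcubic even for complete graphs with $p=n$. The proof shows that leverage scores of a scalar graph Laplacian suffice to smooth the vector-valued problem, and that the resulting Hessians have sparsifiers with $\tilde O(n)$ edges in every dimension.

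## 1 Introduction

Clustering is often applied to data with as many features as samples, as in single-cell sequencing. Convex clustering [1, 2] assigns a center to every sample and penalizes the distances between centers, so its answer does not depend on initialization. A further penalty selects features [3]. The obstacle is computation: with $n$ samples, $p$ features and $m$ weighted pairs, there are $np$ variables and $m$ nonsmooth terms of dimension $p$.

Splitting methods [2, 3] and the semismooth Newton method [4] store $mp$ multipliers. Zhou, Du and Cai [5] removed this storage with their smoothing algorithm Sproga, whose iteration bound is proportional to $1/\epsilon$ and to the total fusion weight. At high accuracy, the standard bound for sums of norms is $\tilde O(\sqrt m)$ linear systems [6], here of order $np$. Block Lewis weights give $\tilde O(\sqrt{np}/\epsilon)$ systems for relative error $\epsilon$ [7]. Even the universal barrier [8] guarantees only $\tilde O(\sqrt{np})$ iterations. For linear programs in $d$ variables, Lee and Sidford [9] attained $\tilde O(\sqrt d)$ iterations efficiently. Streaming versions of their method use $\tilde O(d^2)$ memory [10], or $\tilde O(n^{3/2})$ memory for scalar flows on $n$ vertices [11].

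In this paper we develop a leverage-weighted smoothing algorithm (Lewsa) that reaches high accuracy in $\tilde O(\sqrt n)$ passes, with the memory of the centers alone up to logarithmic factors. To our knowledge, it is the first high-accuracy method for this problem whose iteration bound is $\tilde O(\sqrt n)$ for all $p$ and $m$. The weight control adapts the path finding and exponential potential of [9]. The correction step is a form of iterative refinement [12], and recomputing edge variables from stored vertex data follows [10, 11, 13]. What we add is the use of scalar weights for vector-valued terms, a way to discard almost all of their history, and a dimension-free Hessian sparsifier.

## 2 Methods

### 2.1 Convex Clustering Formulation

Let $X\in\mathbb R^{p\times n}$, $n\ge2$, hold the data. Let $U$ have columns $u_i$ and rows $a_k^T$. Sparse convex clustering [3, 5] minimizes

$$f(U)=\tfrac12\|U-X\|_F^2+\lambda\sum_{i<j}\omega_{ij}\|u_i-u_j\|+\gamma\sum_{k=1}^p\nu_k\|a_k\|,\tag{1}$$

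where $\lambda>0$, the numbers $\gamma,\omega_{ij},\nu_k$ are nonnegative, and the norms are Euclidean. Ordinary convex clustering is the case $\gamma=0$. For each of the $m$ edges $e=(i,j)$ with $\omega_{ij}>0$, put $b_e=\lambda\omega_{ij}(\mathbf 1_i-\mathbf 1_j)\in\mathbb R^n$ and $y_e=Ub_e$. The fusion penalty is then $\sum_e\|y_e\|$.

A *pass* reads the edges and their weights once, as one iteration of Sproga does. This read-only list is not charged to memory; kernel weights can be recomputed from $X$. We count real arithmetic operations, including square roots, exponentials, logarithms and random sampling.

For an accuracy $\epsilon\in(0,1]$, put

$$\Gamma=\frac{np}{\epsilon}\Big(2+\|X\|_F+\lambda\sum\omega_{ij}+\gamma\sum\nu_k\Big),\qquad \Lambda=2\lceil C_0\log\Gamma\rceil,$$

where $C_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides powers of $\Lambda$. Operations on vectors indexed by edges are entrywise, and $\|x\|_\tau^2=\sum_e\tau_ex_e^2$.

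### 2.2 Leverage-Weighted Smoothing Algorithm

The parameters $\alpha,K,\eta,\ell,h,\varsigma,\delta,A$ used below are specified in Section 2.4. For $w>0$, define

$$\rho=\sqrt{w^2+\|y\|^2},\qquad r=r(y,w)=w+\rho,\qquad \psi(y,w)=r-w\log r .$$

This is the smoothing of $\|y\|$ induced by the barrier of the second-order cone [8].

At time $t\ge0$, let $\mu(t)=\exp(3\Lambda-\delta t)$. Edge $e$ receives its own smoothing parameter $w_e=\mu\tau_e(t)$, and every feature receives $w_0=\mu\min(1,n/p)$. We follow the minimizer $U(t)$ of

$$F_t(U)=\tfrac12\|U-X\|_F^2+\sum_e\psi(Ub_e,w_e)+\sum_k\psi(\gamma\nu_ka_k,w_0)\tag{2}$$

until the first integer $T$ with $\mu(T)\le \mathrm e^{-\Lambda}$.

To choose $\tau$, put $r_e=r(U(t)b_e,w_e)$ and define

$$c_e=\frac{\mu\tau_e^{1-\alpha}}{r_e^2},\qquad L=I_n+\sum_ec_eb_eb_e^T,\qquad R_e=b_e^TL^{-1}b_e,\qquad \sigma_e=c_eR_e .$$

The leverage scores $\sigma_e$ sum to at most $n$, whatever $p$ is. We want $\sigma_e\le2\tau_e$ while $N=\sum_e\tau_e$ remains $\tilde O(n)$. The *target* $g_e(t)$ is the unique positive root of

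$$g_e^\alpha\, r(y_e,\mu g_e)^2=\mu R_e.\tag{3}$$

Thus $\sigma_e\le\tau_e$ exactly when $g_e\le\tau_e$.

At each integer time $s$, the algorithm takes a *snapshot*, consisting of an approximation of $U(s)$ and a sketch of $L^{-1}$. From the snapshot and an edge, it can evaluate in $\tilde O(p)$ operations a number $\hat g_{s,e}\ge \mathrm e^{-2\Lambda}$ with

$$\big|\log\hat g_{s,e}-\log\max(g_e(s),\mathrm e^{-2\Lambda})\big|\le\eta.\tag{4}$$

The weights are a decaying soft maximum of past targets:

$$\tau_e(t)^K=\mathrm e^{-K\Lambda}+\sum_{s\le t}B_s(t)\,G_{s,e}(t)^K,\qquad B_s(t)=K\beta_s\int_s^{\min(t,s+1)}\mathrm e^{-K\delta(t-t')}dt'.\tag{5}$$

Here $G_s$ initially equals $\hat g_s$, and $\beta_s$ is the largest $\beta\in\{n2^{-j}:0\le j\le20\Lambda\}$ satisfying

$$\big\|\min\big(\beta(\hat g_s/\tau(s))^K,\,1/K\big)\big\|_{\tau(s)}\le h.\tag{6}$$

Keeping every snapshot would take too much memory. We therefore replace old snapshots slowly by their neighbors, on a schedule resembling an exponential histogram [14]. Write $[s]_l=2^l\lfloor s/2^l\rfloor$. For each level $l\ge0$, with $j=\lfloor s/(A2^l)\rfloor$, the vector $\log G_s$ moves at constant speed from $\log\hat g_{[s]_l}$ to $\log\hat g_{[s]_{l+1}}$ during

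$$(j+2)A2^l\le t<(j+3)A2^l.\tag{7}$$

It is constant at other times. These intervals occur in order without overlap, since $j+3\le2(\lfloor j/2\rfloor+2)$.

It suffices to keep, for each $l$, the snapshots at multiples of $2^l$ in $[t-3A2^l,t]$. There are $O(A\Lambda)$ of these, and $O(A\Lambda)$ distinct vectors $G_s(t)$. After equal terms in (5) are grouped, any $\tau_e$ can be recomputed in $\tilde O(p)$ operations. The vector $\tau$ is never stored.

**Algorithm 1 (Lewsa).**

1. Compute $\Lambda$ in one pass, and set $\hat U=X$.
2. For $s=0,1,\dots,T$:
   1. Update $\hat U$ by $O(\Lambda)$ proximal Newton steps for $F_s$ with sparsified Hessians (Appendices C and D).
   2. If $s=T$, return $\hat U$.
   3. Take snapshot $s$ (Appendix E), and find $\beta_s$ from (6) in one pass.
   4. Discard the snapshots that are no longer needed.

### 2.3 Convergence rate and time complexity

**Theorem 1.** *For every instance of (1), with probability at least $1-\mathrm e^{-\Lambda}$, Algorithm 1 returns $\hat U$ with $f(\hat U)\le\min f+\epsilon$ within the following bounds.*

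*(a) It uses $\tilde O(\sqrt n)$ passes, $\tilde O(np)$ memory and $\tilde O(n^{5/2}p)$ operations.*

*(b) If $\gamma=0$ and $\bar\omega$ is any constant above the matrix multiplication exponent, it can be implemented with $\tilde O(n^{\bar\omega+1/2}+n^{\bar\omega-1}p)$ operations, without the memory restriction. One may take $\bar\omega=2.38$.*

The theorem is proved in Appendix E. By strong convexity, $\hat U$ is also within $\sqrt{2\epsilon}$ of the minimizer.

On a complete graph, one iteration of Sproga costs $\Theta(n^2p)$ operations. Part (a) therefore reaches high accuracy for the cost of $\tilde O(\sqrt n)$ such iterations. On a complete graph with $p=n$, the method of [6] with dense linear algebra takes $\tilde O(n^{2\bar\omega+1})$ operations, which is the square of the bound in (b).

Two facts remove the dimension. First, the smoothed norm is comparable to its quadratic model whenever $y$ moves by at most $r/8$, even though its Hessian can change greatly over that distance (Lemma 1). We need to control only the lengths of edge displacements, and the $n\times n$ matrix $L$ does this. Second, the Hessian of the data-fit and fusion terms differs from $p$ copies of one $n\times n$ matrix by a term of relative trace at most $n$ (Lemma 3). This makes the Newton systems sparse and cheap to solve.

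### 2.4 Parameter selection

We take

$$\alpha=\Lambda^{-1},\quad K=\Lambda^4,\quad\eta=\Lambda^{-10},\quad\ell=\Lambda^{-12},\quad h=\Lambda^{-14},\quad\varsigma=\Lambda^{-16},\quad\delta=\frac{\varsigma^2}{\sqrt n},\quad A=\Lambda^{100}.$$

Then $T=O(\Lambda^{33}\sqrt n)$. These values are chosen to simplify the proof and are far too conservative for practical use. We report no experiments.

## 3 Conclusion

Euclidean convex clustering, including its sparse variant, can be solved to high accuracy in $\tilde O(\sqrt n)$ passes with nearly the memory needed to write down its answer. The dimension, the weights and the tuning parameters affect the number of passes only through logarithms. We have not treated the $\ell_\infty$ fusion penalty considered in [5]. That case, and a practical choice of parameters, remain open.

## Appendix A: Properties of the smoothed problem

Throughout the appendices, constants in $O(\cdot)$ are absolute and $\Lambda$ is large. We write $\mathcal H[\Delta]$ for the quadratic form of an operator $\mathcal H$.

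**Lemma 1.** *(a) We have $\nabla_y\psi=y/r$ and $\partial_w\psi=1-\log r$. The Hessian form at $y$ in direction $y'$ is*

$$Q(y;y')=\frac1r\Big(\|y'\|^2-\frac{\langle y,y'\rangle^2}{r\rho}\Big)\ge\frac{w\|y'\|^2}{r\rho}\ge\frac{w\|y'\|^2}{r^2}.$$

*(b) If $\|y'\|\le r/8$, then $\psi(y+y',w)-\psi(y,w)-\langle y/r,y'\rangle$ lies between $Q(y;y')/4$ and $Q(y;y')$.*

*(c) We have $f(U(t))-\min f\le\mu(N+n)$.*

*Proof.* The derivatives follow by calculation. Since $\|y\|^2=(\rho-w)r$,

$$Q(y;y')=\frac{rw\|y'\|^2+\big(\|y\|^2\|y'\|^2-\langle y,y'\rangle^2\big)}{r^2\rho},$$

which proves (a).

The expression in parentheses is unchanged when $y$ is replaced by $y+\theta y'$. Both $r$ and $\rho$ are 1-Lipschitz in $y$, and $\rho\ge r/2$. For $0\le\theta\le1$, they therefore change by factors in $[7/8,9/8]$ and $[3/4,5/4]$. Hence $Q(y+\theta y';y')$ is within a factor 2 of $Q(y;y')$, and Taylor's formula gives (b).

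Finally, $\|y/r\|\le1$ and $\|y\|-\langle y/r,y\rangle=\|y\|-\rho+w\le w$. Thus $\|y''\|\ge\|y\|+\langle y/r,y''-y\rangle-w$ for all $y''$. Sum this over edges and features and use $\nabla F_t(U(t))=0$ to obtain (c). ∎

By (5), $\tau_e\ge \mathrm e^{-\Lambda}$, so $c_e\le3w_e/r_e^2$. Let $\mathcal H$ be the Hessian of the first two terms of (2) at $U(t)$. Applying Cauchy–Schwarz to each row of $\Delta\in\mathbb R^{p\times n}$, followed by Lemma 1(a), gives

$$\|\Delta b_e\|^2\le R_e\operatorname{tr}(\Delta L\Delta^T)\le3R_e\,\mathcal H[\Delta].\tag{8}$$

The weights are continuous, and smooth between integer times. By the implicit function theorem, so is $U(t)$. For each smoothed term, with argument $y$ and parameter $w$, put

$$\xi=\frac{\dot w}{w},\qquad z=\frac{\langle y,\dot y\rangle}{r\rho},\qquad\phi=\frac w\rho,\qquad\text{so that}\qquad\frac{\dot r}{r}=z+\phi\xi.$$

Let $J=(\|\xi\|_\tau^2+n\delta^2)^{1/2}$, where the norm runs over edges.

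**Lemma 2.** *We have $\mathcal H[\dot U]\le\mu J^2$, $\|z\|_\tau\le J$ and $\|\xi-2\dot r/r\|_\tau\le J$.*

*Proof.* In this proof, sums run over edges and features, so $\sum w\xi^2\le\mu J^2$. Differentiating $\nabla F_t(U(t))=0$ and pairing with $\dot U$ gives

$$\nabla^2F_t[\dot U]=\sum w\xi z.$$

Lemma 1(a) gives $Q(y;\dot y)\ge wz^2/(1-\phi)$, where the right side is read as zero if $y=0$. Therefore

$$\sum wz^2\le\sum\frac{wz^2}{1-\phi}\le\sum w\xi z.$$

Cauchy–Schwarz now proves the first two claims. By convexity, $(z+\phi\xi)^2\le z^2/(1-\phi)+\phi\xi^2$. Hence $\sum w(\dot r/r)^2\le\sum w\xi\,\dot r/r$, which is equivalent to $\sum w(\xi-2\dot r/r)^2\le\sum w\xi^2$. ∎

## Appendix B: Analysis of the smoothing weights

**Proposition 1.** *As long as the snapshots satisfy (4), rule (6) has a solution, and*

$$\sigma\le2\tau,\qquad N\le n/\varsigma^2,\qquad\int_s^{s+1}J\,dt\le\ell\quad\text{for every step }s.$$

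The proof is deterministic and allows arbitrary errors in (4).

**Derivatives.** For $t\in[s,s+1)$, define

$$v_e=\beta_s(\hat g_{s,e}/\tau_e)^K,\qquad\pi_{s',e}=B_{s'}(G_{s',e}/\tau_e)^K,\qquad o_e=\sum_{s'}\pi_{s',e}\,\big|\tfrac{d}{dt}\log G_{s',e}\big|,$$

using right derivatives. Note that $\sum_{s'}\pi_{s',e}\le1$. Differentiating (5), we find that $\vartheta=\dot\tau/\tau$ satisfies

$$\big|\vartheta_e-v_e+\delta\big(1-(\mathrm e^{-\Lambda}/\tau_e)^K\big)\big|\le o_e.\tag{9}$$

Also $\xi=\vartheta-\delta$, and

$$\chi:=\dot c/c=(\xi-2\dot r/r)-\alpha\vartheta.\tag{10}$$

Let $P_{ee'}=\sqrt{c_ec_{e'}}\,b_e^TL^{-1}b_{e'}$ and $\Pi_{ee'}=P_{ee'}^2/\sigma_e$. Then $\dot R/R=-\Pi\chi$ and $\dot\sigma/\sigma=(I-\Pi)\chi$.

Since $0\preceq P\preceq I$, the rows of $\Pi$ sum to at most one. In the $\sigma$-weighted inner product, $\Pi$ is self-adjoint, and it is positive semidefinite by the Schur product theorem. Thus $0\preceq\Pi\preceq I$ in that inner product. The inequality $P_{ee'}^2\le\sigma_e\sigma_{e'}$ also gives $\|\Pi\chi\|_\infty\le\|\chi\|_\sigma$.

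Put

$$\zeta=\log(\sigma/\tau),\qquad d=\log(g/\tau),\qquad\kappa=\alpha+2\phi\in[\alpha,3].$$

A superscript $g$ means that a quantity is evaluated with $\mu g_e$ in place of $w_e$, keeping $y_e$ and $\dot y_e$ fixed. Each of $r,\rho,\phi,\kappa$ has logarithmic derivative in $[0,1]$ with respect to $\log w$. Hence $\kappa^g,\phi^g,z^g$ differ from $\kappa,\phi,z$ by factors in $[\mathrm e^{-2|d|},\mathrm e^{2|d|}]$.

The logarithm of the left side of (3) has slope $\kappa^g$ in $\log g$. Therefore $\zeta$ has the sign of $d$, and $|\zeta|\le3|d|$. Differentiation gives

$$\dot\zeta+\kappa\vartheta=-\Pi\chi-2z+(2\phi-1)\delta,\qquad\kappa^g\,\dot g/g=-\Pi\chi-2z^g+(2\phi^g-1)\delta.\tag{11}$$

**The induction.** Define $\Phi=\sum_e\sigma_e\kappa_e(g_e/\tau_e)^K$, and consider the conditions

$$\Phi\le2,\qquad N\le n/\varsigma^2,\qquad\|o\|_\tau\le\varsigma/10.\tag{12}$$

At time zero, $\tau_e=\mathrm e^{-\Lambda}$, $w_e=\mathrm e^{2\Lambda}$ and $R_e\le2\Gamma^2$. Thus $\zeta_e\le-\Lambda/2$, and so $\Phi<1$, $N\le1$ and $o=0$.

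We will show that if (12) holds on $[0,t)$, then it holds at $t$ with all right sides halved. Since $\Phi$ and $N$ are continuous and $o$ is right-continuous, (12) can then never fail.

Assume (12). If $d_e\ge0$, then $\sigma_e\ge\tau_e\ge \mathrm e^{-\Lambda}$, so the bound on $\Phi$ gives $Kd_e\le2\Lambda$. Consequently, for every edge,

$$(g_e/\tau_e)^K\le \mathrm e^{2\Lambda},\qquad\sigma_e\le(1+O(\Lambda^{-3}))\tau_e.\tag{13}$$

In particular, the smallest candidate in (6) is admissible, and $|\log\hat g_{s,e}|\le2\Lambda$.

Let $V=\|v\|_\tau+\|o\|_\tau+3\varsigma$. Since $\delta\sqrt N\le\varsigma$, we have $\|\vartheta\|_\tau\le V$ and $J\le V$. Lemma 2 and (10) give $\|\chi\|_\sigma=O(V)$. By (8), Lemma 2 and (3),

$$|z_e^g|^2\le\|\dot y_e\|^2/(r_e^g)^2\le3g_e^\alpha J^2=O(V^2).$$

It follows from (11) that

$$\|\dot g/g\|_\infty=O(\Lambda V).\tag{14}$$

**The length of a step.** Put $x=\beta_s(\hat g_s/\tau(s))^K$ and $\bar x=\min(x,1/K)$. By (4) and (13), $Kx\le \mathrm e^{3\Lambda}$.

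Each $\log G_{s',e}$ has speed at most $4\Lambda/A$. During one step, the older terms of (5) therefore change by a factor of at most $\exp(K(\delta+4\Lambda/A))\le2$. For $t'=t-s\in[0,1]$, the ratio $(\tau(t)/\tau(s))^K$ is thus within a factor 2 of $1+Kxt'$. Hence $\tau(t)/\tau(s)\in[1/2,2]$ and

$$\bar x/4\le v(t)\le2\bar x\min(\mathrm e^{3\Lambda},1/t').$$

Together with (6), this gives

$$\int_s^{s+1}V\,dt=O(\Lambda h)\le\ell,\tag{15}$$

and the same bound holds on an unfinished step. If $\beta_s<n$, maximality in (6) gives $\|\bar x\|_{\tau(s)}>h/2$. In that case $\|v\|_\tau\ge h/12$ throughout the step.

By (14) and (15), each $\log g_e$ changes by at most $\eta$ during a step. Call an edge *near* at time $t$ if $Kd_e\ge-10\Lambda$. By (4), a near edge satisfies

$$v_e=(1+O(K\eta))\beta_s(g_e/\tau_e)^K,\qquad|d_e|=O(\Lambda^{-3}),\qquad\sigma_e=(1+O(\Lambda^{-3}))\tau_e .$$

Every other edge has $v_e\le2n\,\mathrm e^{-10\Lambda}$.

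**The potential stays at most one.** Suppose $\Phi\ge1$. Let $\bar v$ equal $\beta_s(g/\tau)^K$ on near edges and zero elsewhere, and put $S=\|\bar v\|_\sigma$.

We have $S\ge h/20$. For $\beta_s<n$, this follows from the lower bound on $\|v\|_\tau$. For $\beta_s=n$, it follows from

$$1\le\Phi\le3\sqrt n\,S/n+3n\,\mathrm e^{-10\Lambda}.$$

Since $\varsigma=\alpha^2h$ and $K\eta\le\alpha^2$, equation (9) now gives

$$\|\vartheta-\bar v\|_\tau=O(\alpha^2S),\qquad J\le(1+O(\alpha^2))S,\qquad V=O(S).$$

Let $v'=(I-\Pi)\bar v$. Then $\|v'\|_\sigma\le S$ and $\langle v',\bar v\rangle_\sigma\ge\|v'\|_\sigma^2$. Use $\dot\zeta=(I-\Pi)\chi-\vartheta$, together with (10), (13) and Lemma 2, to obtain

$$\langle\bar v,\dot\zeta\rangle_\sigma\le S\|v'\|_\sigma-\alpha\|v'\|_\sigma^2-S^2+O(\alpha^2S^2)\le-\alpha S^2+O(\alpha^2S^2).$$

The last inequality holds because $Sa-\alpha a^2$ increases for $0\le a\le S$.

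On near edges, comparing the two identities in (11) gives

$$|\kappa\dot d-\dot\zeta|=O(\Lambda^{-3})(|\Pi\chi|+|z|+\delta).$$

The right side has $\sigma$-norm $O(\Lambda^{-3}S)$. Also $|\dot\kappa/\kappa|\le|\xi|+2|z|$, so the logarithmic derivative of $\sigma\kappa$ has $\sigma$-norm $O(S)$.

The other edges carry a factor $(g/\tau)^K\le\mathrm e^{-10\Lambda}$. By (14), they contribute at most $\mathrm e^{-\Lambda}S^2$ to $\beta_s\dot\Phi$. Altogether,

$$\beta_s\dot\Phi\le-K\alpha S^2+O(K\alpha^2S^2)+O(S^2)<0.$$

Thus $\Phi\le1$.

**The total weight stays small.** Near edges have total $\tau$-weight at most $2\sum\sigma_e\le2n$. Also $\sum_e\tau_e(\mathrm e^{-\Lambda}/\tau_e)^K\le m\,\mathrm e^{-\Lambda}\le1$. Multiplying (9) by $\tau_e$ and summing gives

$$\dot N\le-\delta(N-2)+\sqrt{2n}\,\|v\|_\tau+\sqrt n/10.$$

Integrate this inequality, using (15) and $\sqrt n/\delta=n/\varsigma^2$:

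$$N\le2+\big(\tfrac1{10}+O(\ell)\big)n/\varsigma^2\le n/(2\varsigma^2).$$

**Replacing snapshots is slow.** Fix a level $l$ and put $\Theta=A2^l$. The steps undergoing (7) at time $t$, if any, form a batch $\mathcal S=[t_0,t_0+\Theta)$ with $t-t_0\le3\Theta$. Their transitions involve $A/2$ pairs $(s',s'')$ of snapshot times in $\mathcal S$, with $|s'-s''|=2^l$.

Let $o^{(l)}$ be the contribution of this batch to $o$. Always $o^{(l)}_e\le4\Lambda/\Theta$. We bound the weight of two exceptional sets of edges, and then treat the rest.

*Edges whose weight has fallen.* Put $D=\Lambda^{14}$. Let $\mathcal E_1$ contain the edges with $\tau_e(t')>D\tau_e(t)$ for some $t'\in[t_0,t]$. For such an edge, the variation of $\sqrt{\tau_e}$ on $[t_0,t]$ is at least $(\sqrt D-1)\sqrt{\tau_e(t)}$. Minkowski's inequality and (15) give

$$\Big(\sum_{\mathcal E_1}\tau_e(t)\Big)^{1/2}=O(\Theta\ell\Lambda^{-7}).$$

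*Edges whose target has changed.* Let $\mathcal E_2$ contain the edges outside $\mathcal E_1$ for which some pair, in some order, satisfies

$$\hat g_{s',e}\ge\tau_e(t)/2,\qquad\hat g_{s'',e}<\mathrm e^{-3\eta}\hat g_{s',e}.$$

Put $\bar g=\max(g,\tau/(8D))$. Where $g\ge\tau/(8D)$, we have $\tau\le(8D)^3\sigma$ and $|z^g|\le(8D)^2|z|$. Thus (11) gives $\|\dot{\bar g}/\bar g\|_\tau=O(D^2\Lambda V)$ almost everywhere. Since $\bar g\le2\tau$,

$$\big\|\sqrt{\bar g(s')}-\sqrt{\bar g(s'')}\big\|_2=O(D^2\Lambda\ell2^l).$$

For $e\in\mathcal E_2$ and its pair, (4) and $e\notin\mathcal E_1$ imply

$$\bar g_e(s')\ge \mathrm e^{-\eta}\hat g_{s',e},\qquad\bar g_e(s'')\le \mathrm e^{-2\eta}\hat g_{s',e}.$$

The two square roots therefore differ by at least a constant times $\eta\sqrt{\tau_e(t)}$. Summing squares over edges and pairs gives

$$\Big(\sum_{\mathcal E_2}\tau_e(t)\Big)^{1/2}=O\big(\sqrt A\,D^2\Lambda\ell2^l/\eta\big)=O(\Theta\ell\Lambda^{-11}).$$

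*The remaining edges.* Let $\pi_{\mathcal S}=\sum_{s\in\mathcal S}\pi_s$, which vanishes at time $t_0$. Differentiating (5) shows that

$$\big|\tfrac d{dt}(\sqrt\tau\,\pi_{\mathcal S})\big|\le2K\sqrt\tau\,(v+\delta+o).$$

By (15), $\|\pi_{\mathcal S}\|_\tau\le6K\ell\Theta$ at time $t$.

Take $e\notin\mathcal E_1\cup\mathcal E_2$ and $s\in\mathcal S$. Either $\log G_{s,e}$ has speed at most $3\eta/\Theta$, or $G_{s,e}\le\tau_e/2$. In the second case, $\pi_{s,e}\le Kn2^{-K}$. Combining the three classes of edges,

$$\|o^{(l)}\|_\tau\le O(\ell\Lambda^{-6})+18\eta K\ell+\mathrm e^{-\Lambda}=O(\Lambda^{-18}).$$

At most $\Lambda$ levels are active, so $\|o\|_\tau=O(\Lambda^{-17})\le\varsigma/20$. This closes the induction. The proposition follows from (12), (13) and (15). ∎

## Appendix C: Sparsification of the Hessian

At any iterate, the Hessian of the term for edge $e$ is

$$H_e[\Delta]=\|\Delta\tilde b_e\|^2-\langle\theta_e,\Delta\tilde b_e\rangle^2,\qquad\tilde b_e=\frac{b_e}{\sqrt{r_e}},\quad\theta_e=\frac{y_e}{\sqrt{r_e\rho_e}},\quad\|\theta_e\|<1.$$

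General sparsification of positive semidefinite sums [15] would retain order $np$ edges. The next lemma reduces this to $\tilde O(n)$.

For $\varrho\ge1$ and coefficients $k_e\ge0$, define

$$\mathcal B=\varrho I+\sum_ek_eH_e,\qquad\hat L=\varrho I_n+\sum_ek_e\tilde b_e\tilde b_e^T,\qquad\mathcal A[\Delta]=\operatorname{tr}(\Delta\hat L\Delta^T).$$

Put $\mathcal N=\mathcal A-\mathcal B\succeq0$ and $\Sigma=(2/p)\mathcal A^{-1}+\mathcal B^{-1}-\mathcal A^{-1}$.

**Lemma 3.** *We have $\operatorname{tr}(\mathcal A^{-1}\mathcal N)\le n$ and $\operatorname{tr}(\mathcal B\Sigma)\le3n$. For every edge, including those with $k_e=0$, we have $H_e\preceq\operatorname{tr}(H_e\Sigma)\,\mathcal B$.*

*Proof.* First,

$$\operatorname{tr}(\mathcal A^{-1}\mathcal N)=\sum_ek_e\|\theta_e\|^2\,\tilde b_e^T\hat L^{-1}\tilde b_e\le n.$$

Hence $\operatorname{tr}(\mathcal B\Sigma)=(2/p)\operatorname{tr}(\mathcal B\mathcal A^{-1})+\operatorname{tr}(\mathcal N\mathcal A^{-1})\le3n$.

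The nonzero eigenvalues of $H_e\mathcal A^{-1}$ are those of $(\tilde b_e^T\hat L^{-1}\tilde b_e)(I_p-\theta_e\theta_e^T)$. For every $p\ge1$, the largest is at most $2/p$ times their sum. Since $\mathcal B^{-1}-\mathcal A^{-1}\succeq0$, it follows that

$$\|H_e^{1/2}\mathcal B^{-1}H_e^{1/2}\|\le\tfrac2p\operatorname{tr}(H_e\mathcal A^{-1})+\operatorname{tr}\big(H_e(\mathcal B^{-1}-\mathcal A^{-1})\big)=\operatorname{tr}(H_e\Sigma).\qquad∎$$

**Solving a sparsified system.** Suppose that $\tilde O(n)$ coefficients $k_e$ are nonzero and that $\|\mathcal A\|\le \mathrm e^{O(\Lambda)}$, as will always be the case. A product with $\mathcal B$ costs $\tilde O(np)$ operations. Approximate Cholesky factorization of $\hat L$ [16] gives a preconditioner within a factor 2 of $\mathcal A$, whose inverse can be applied at the same cost.

By Lemma 3, at most $2n$ eigenvalues of $\mathcal A^{-1}\mathcal B$ are below $1/2$. The preconditioned spectrum therefore lies in $[\mathrm e^{-O(\Lambda)},2]$, with at most $2n$ eigenvalues $\lambda_i$ below $1/4$. As in [17], consider

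$$(1-x/2)^j\prod_i(1-x/\lambda_i).$$

For any fixed $C$, this polynomial has absolute value at most $\mathrm e^{-C\Lambda}$ on the spectrum for some $j=O(n\Lambda)$. Preconditioned conjugate gradients thus solves a system in $\mathcal B$ to that accuracy with $\tilde O(n^2p)$ operations and $\tilde O(np)$ memory.

**Lemma 4.** *In $O(\Lambda)$ passes, with $\tilde O(np)$ memory and $\tilde O(n^2p)$ operations, one can find $\mathcal B$ with $\varrho=1$ and $O(n\Lambda)$ edges such that*

$$\tfrac12\Big(I+\sum_eH_e\Big)\preceq\mathcal B\preceq\tfrac32\Big(I+\sum_eH_e\Big).$$

*The failure probability is at most $\mathrm e^{-3\Lambda}$.*

*Proof.* We decrease a regularizer geometrically, following [18]. Let $\mathcal H_\varrho=\varrho I+\sum H_e$. For a power of two $\varrho=\mathrm e^{O(\Lambda)}$, the empty graph gives a $(1\pm\frac12)$-approximation of $\mathcal H_\varrho$.

Suppose $\mathcal B$ is such an approximation of $\mathcal H_{2\varrho}$. Then $\mathcal H_\varrho/2\preceq\mathcal B\preceq3\mathcal H_\varrho$. By Lemma 3, the scores $\iota_e=\operatorname{tr}(H_e\Sigma)$ satisfy

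$$H_e\preceq3\iota_e\mathcal H_\varrho,\qquad\sum_e\iota_e\le6n.$$

Let $\hat\iota_e$ approximate $\iota_e+1/m$ within a constant factor. In one pass, retain each edge independently with probability $\min(1,C\Lambda\hat\iota_e)$, and give it the reciprocal coefficient. The matrix Chernoff bound [19], in dimension $np\le \mathrm e^\Lambda$, gives the required approximation of $\mathcal H_\varrho$ with $O(n\Lambda)$ edges.

To estimate the scores, average $H_e[Z]$ over $O(\Lambda)$ independent centered Gaussians $Z$ with covariance $\Sigma$. By the chi-square tail bound, all averages are within a factor 2 of the scores with probability at least $1-\mathrm e^{-5\Lambda}$. The resolvent identity gives

$$\Sigma=\tfrac2p\mathcal A^{-1}+\mathcal A^{-1}\mathcal N\mathcal A^{-1}+\mathcal A^{-1}\mathcal N\mathcal B^{-1}\mathcal N\mathcal A^{-1}.$$

Each of $\mathcal A,\mathcal N,\mathcal B$ is an explicit sum of squares, so a Gaussian with that covariance costs $\tilde O(np)$ operations. Applying $\mathcal A^{-1}$ or $\mathcal B^{-1}$ to the corresponding sample gives the inverse covariance. Each $Z$ therefore takes a constant number of solves. The added $1/m$ absorbs their errors. Repeating this procedure until $\varrho=1$ proves the lemma. ∎

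## Appendix D: Convergence of the correction step

**Lemma 5.** *Suppose the conclusions of Proposition 1 hold up to time $s+1$, and $F_s(\hat U)-\min F_s\le \mathrm e^{-11\Lambda}$. Then the same accuracy for $F_{s+1}$ can be reached in $\tilde O(1)$ passes, with $\tilde O(np)$ memory and $\tilde O(n^2p)$ operations. The same holds for $F_0$, starting from $X$.*

*Proof.* **The starting point.** Let $E(t)=F_t(\hat U)-F_t(U(t))$. Hats will denote values at $\hat U$. By Lemma 1(a),

$$\dot E=\sum w\xi\log(r/\hat r),$$

where the sum is over edges and features.

Optimality gives $\|U(t)-X\|_F\le2\Gamma$, so all $r$ and $\hat r$ lie between $\mathrm e^{-O(\Lambda)}$ and $\mathrm e^{O(\Lambda)}$. For each term put $a=\min(\|\hat y-y\|/r,1/8)$. Then $|\log(r/\hat r)|=O(\Lambda a)$.

By Lemma 1(b) and convexity, this term exceeds its tangent approximation by at least $wa^2/4$ at $\hat y$. Since $\nabla F_t(U(t))=0$, we get $\sum wa^2\le4E$. Cauchy–Schwarz gives $\dot E\le O(\Lambda)J\sqrt{\mu E}$. By Proposition 1,

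$$E(s+1)=O(\mathrm e^{-11\Lambda}+\Lambda^2\ell^2\mu)\le10^{-7}\mu.$$

At time zero, the same bound follows from $F_0(X)-\min F_0\le\frac12\|\nabla F_0(X)\|_F^2\le2\Gamma^2$.

**The iteration.** Fix the time, and write $F=F^{\rm sm}+\Omega$. If $p\le n$, take $\Omega=0$. If $p>n$, let $\Omega$ be the feature terms. Let $U^*$ be the minimizer and $F^*$ the minimum.

For every smoothed term of $F^{\rm sm}$, a displacement $\Delta$ from $U^*$ changes its argument by a vector $y'$ with

$$\|y'\|^2\le18r^2\,\nabla^2F^{\rm sm}(U^*)[\Delta]/\mu.$$

For edges, this follows from (8), since $\sigma_e\le2\tau_e$ gives $R_e\le6r_e^2/\mu$. For features when $p\le n$, it follows from $w_0=\mu$ and Lemma 1(a).

If the largest ratio $\|y'\|/r$ equals $1/40$, Lemma 1(b) therefore gives $F(U^*+\Delta)-F^*\ge\mu/115200$. By convexity, all these ratios are below $1/40$ on

$$\mathcal K=\{F\le F^*+10^{-6}\mu\}.$$

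Hence Lemma 1(b) applies to $F^{\rm sm}$ between any two points of $\mathcal K$.

Let $U$ have gap at most $10^{-7}\mu$, and put $\mathcal H_U=\nabla^2F^{\rm sm}(U)$. Lemma 4 gives $\mathcal M$ with $\mathcal H_U\preceq\mathcal M\preceq3\mathcal H_U$: take $2\mathcal B$, and add twice the exact feature Hessian if $p\le n$. One more pass computes the gradient. The model

$$M(\Delta)=F^{\rm sm}(U)+\langle\nabla F^{\rm sm}(U),\Delta\rangle+\mathcal M[\Delta]+\Omega(U+\Delta)$$

is at least $F(U+\Delta)$ whenever $U+\Delta\in\mathcal K$. With $\Delta^*=U^*-U$, Lemma 1(b) also gives

$$M(\theta\Delta^*)\le(1-\theta)F(U)+\theta F^*+(3\theta^2-\theta/4)\mathcal H_U[\Delta^*].$$

Let $\Delta$ minimize $M$ to accuracy $\mathrm e^{-12\Lambda}$. By convexity, $M<F^*+10^{-6}\mu$ on the segment from $0$ to $\Delta$. The segment from $U$ to $U+\Delta$ therefore cannot reach the boundary of $\mathcal K$. Taking $\theta=1/12$ gives

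$$F(U+\Delta)-F^*\le\tfrac{11}{12}(F(U)-F^*)+\mathrm e^{-12\Lambda}.$$

Thus $O(\Lambda)$ iterations suffice. It remains to minimize $M$, which requires no passes.

**The model when $p\le n$.** Here $M$ is quadratic. The Hessian of feature $k$ acts only on row $k$, as a multiple of the identity minus a rank-one matrix. Add that multiple of the identity to $\hat L$ when preconditioning row $k$. There are then at most $p\le n$ additional small eigenvalues, so the conjugate gradient bound of Appendix C still applies.

**The model when $p>n$.** Write $\mathcal N[\Delta]=\|\mathcal V\Delta\|^2$, where $\mathcal V$ has $n'=O(n\Lambda)$ rows. The function

$$M(\Delta)+2\|\mathcal V\Delta-x\|^2,\qquad x\in\mathbb R^{n'},$$

is jointly convex and has the same minimum as $M$. For fixed $x$, its quadratic part is $2\mathcal A[\Delta]$, so it separates over the rows of $U+\Delta$.

Each row has the form $a(\theta)=(4\hat L+\theta I)^{-1}c$ for a known vector $c$, where

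$$\theta\,r(\gamma\nu_ka(\theta),w_0)=(\gamma\nu_k)^2.$$

The left side increases with $\theta\ge0$, because $\|\theta a(\theta)\|$ is nondecreasing. Bisection and the solver of [16] find the row to accuracy $\mathrm e^{-O(\Lambda)}$ in $\tilde O(n)$ operations. We can therefore evaluate the partial minimum over $\Delta$, and its gradient $4(x-\mathcal V\Delta)$, in $\tilde O(np)$ operations.

An optimal $x$ has norm at most $\mathrm e^{O(\Lambda)}$. The cutting plane method of [20] reaches the required accuracy with $\tilde O(n')$ such approximate evaluations and $\tilde O(n'^3)$ further operations, working with matrices of order $O(n')$. Since $p>n$, the cost is $\tilde O(n^2p)$ operations and $\tilde O(np)$ memory. ∎

## Appendix E: Proof of Theorem 1

**Snapshots.** By strong convexity, Lemma 5 gives $\|\hat U-U(s)\|_F\le \mathrm e^{-5\Lambda}$. Using $\hat U$ in place of $U(s)$ then changes $r(y_e,\mu g)$ by a relative amount of at most $\mathrm e^{-\Lambda}$, for every $g\ge \mathrm e^{-2\Lambda}$.

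One pass builds a spectral sparsifier for $L$ with relative error $\alpha\eta/20$, using $\tilde O(n)$ memory [21]. The resistance sketch of [22], applied to this sparsifier, gives a matrix $Z_s$ with $\tilde O(1)$ rows such that

$$\big|\log\|Z_sb_e\|^2-\log R_e\big|\le\alpha\eta/4\qquad\text{for all }e.$$

The snapshot is $(\hat U,Z_s,\mu(s))$. To evaluate $\hat g_{s,e}$, substitute $\hat Ub_e$ and $\|Z_sb_e\|^2$ in (3), solve by a fixed number of bisection steps, and truncate below at $\mathrm e^{-2\Lambda}$. The logarithmic slope in (3) is at least $\alpha$, so (4) follows.

**Part (a).** Proposition 1, Lemma 5 and the snapshot construction apply in turn, by induction on $s$. Every randomized subroutine uses fresh randomness and can be given conditional failure probability at most $\mathrm e^{-3\Lambda}$. There are fewer than $\mathrm e^{2\Lambda}$ calls, so all succeed with probability at least $1-\mathrm e^{-\Lambda}$.

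At time $T$, Lemma 1(c) gives

$$f(U(T))-\min f\le2n\Lambda^{32}\mathrm e^{-\Lambda}\le\epsilon/2.$$

Replacing $U(T)$ by $\hat U$ costs $O(\Gamma \mathrm e^{-5\Lambda})\le\epsilon/2$.

There are $\tilde O(\sqrt n)$ steps. Each uses $\tilde O(1)$ passes and $\tilde O(mp+n^2p)=\tilde O(n^2p)$ operations. Memory holds $\tilde O(1)$ snapshots, the $T$ numbers $\beta_s$, and the workspace of Lemma 5. Its size is $\tilde O(np)$.

**Part (b).** Let $\gamma=0$. If $p>n$, factor $X=QX'$, where $Q\in\mathbb R^{p\times n}$ has orthonormal columns. This takes $O(n^{\bar\omega-1}p)$ operations [23]. Projection onto the range of $Q$ does not increase $f$, and $Q$ preserves norms. It thus suffices to solve the problem for $X'$ and multiply the answer by $Q$. We may assume $p\le n$.

Apart from accumulating the gradient, a pass needs only inner products $\langle Yb_e,Y'b_e\rangle$ for $\tilde O(1)$ stored matrices $Y,Y'$. Once the products $Y^TY'$ are formed, each inner product takes constant time. The gradient is

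$$U-X+U\sum_eb_eb_e^T/r_e,$$

which takes one more matrix product. A pass therefore costs $\tilde O(n^{\bar\omega})$ operations.

Systems in $\mathcal B=\mathcal A-\mathcal V^T\mathcal V$ are solved by the Woodbury identity. This requires the inverses of $\hat L$ and of $I-\mathcal V\mathcal A^{-1}\mathcal V^T$. By Lemma 4 the latter has order $\tilde O(n)$, and

$$(\mathcal V\mathcal A^{-1}\mathcal V^T)_{ee'}=\sqrt{k_ek_{e'}}\;(\tilde b_e^T\hat L^{-1}\tilde b_{e'})\,\langle\theta_e,\theta_{e'}\rangle .$$

This entrywise product of two Gram matrices can be formed, and the system solved, in $\tilde O(n^{\bar\omega})$ operations. Each of the $\tilde O(\sqrt n)$ steps thus costs $\tilde O(n^{\bar\omega})$, which proves (b). ∎
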